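# Linear Identifiability of Internal Variables from Stress–Strain Data in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history-dependent constitutive law is often specified by an energy and a dissipation potential that depend on unobserved internal variables. Raj, Cao, Stuart and Bhattacharya showed that two such laws with the same stress response have linearly related internal variables. They assume that the variables are already related by a diffeomorphism, and their controllability condition allows at most as many internal variables as strain components. We remove both restrictions, using a rank condition on only one of the two laws. The condition holds generically for any number of internal variables, even with one strain component in an arbitrarily small range. For smooth potentials the conclusion is stable under errors in the stress. The condition cannot simply be dropped: whenever internal variables outnumber strain components, we give analytic, uniformly convex, minimal counterexamples. Finally, a minimal linear viscoelastic solid of this kind is identifiable, among smooth convex laws, from unbounded strains but from no bounded range of strains.

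## 1 Introduction

The stress in an inelastic material depends on the history of the strain. Internal variable theory encodes this history in finitely many variables whose evolution derives from two potentials [2, 3]. In data-driven modeling the potentials are fitted to stress–strain data, and the internal variables emerge from the fit [1, 4]. Different fits give different variables [5]. One would therefore like to know what the data determine.

The closest result is that of Raj, Cao, Stuart and Bhattacharya [1, Section 4.3]. Take two models with $m$ strain components, $n$ internal variables each, and the same stress response. They prove that the internal variables $\xi$ and $\eta$ satisfy $\eta=A\xi$ under two hypotheses:

- **(H1)** $\eta=\mathcal T(\xi)$ for some smooth diffeomorphism $\mathcal T$.
- **(H2)** At each state in an open set $P$, every rate $\dot\xi$ in an open set $Q$ can be produced by a choice of strain.

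If the energy has a locally Lipschitz gradient, (H2) forces $n\le m$. The authors note that their method does not reach $n>m$, even for a linear material. This regime is common, since a generalized Maxwell model with two branches already has $n=2m$.

Realization theory does not fill the gap. Minimal realizations are unique up to a linear map among linear systems [6], but only up to a diffeomorphism among nonlinear ones [7]. For input-affine gradient systems, the diffeomorphism is an isometry under an additional condition on the connections, and need not be one otherwise [8, Section 6].

Our contributions are the following.

**(C1)** We prove $\eta=A\xi$ for all $m$ and $n$, without (H1) or (H2), and we identify the potentials as well (Theorem 4.1).

The hypothesis, called *richness*, concerns one model only and is much weaker than (H2). The regularity required admits squared-ReLU networks and viscoplastic laws with an elastic range.

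**(C2)** Richness is generic in every dimension (Theorem 4.5).

For a shallow network energy with almost any weights, $(n+1)^2$ neurons with independent responses to the strain suffice.

**(C3)** A stress error $\varepsilon$ gives $|\eta-A\xi|\le C\varepsilon^{1-2/r}$ for potentials of class $C^{r+1}$ (Theorem 4.7).

The theorem in [1] requires exact agreement, whereas trained models agree only approximately.

**(C4)** We analyze quadratic energies, the class used in both examples of [1] (Theorems 4.8 and 4.10).

In particular, the theorem of [1] becomes false for every $n>m$ if (H2) is deleted (Example 4.9).

Section 2 fixes the class of models and Section 3 introduces richness. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2 Mathematical Framework

Fix $T>0$ and a nonempty connected open set $U\subset\mathbb R^m$ of admissible strains. We write $f$ for a value of the strain and $p$ for a value of the internal variables, called a *state*.

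### 2.1 Markovian Constitutive Laws

**Definition 2.1.** A *model of order $n$* is a pair $(W,D)$, where $W\in C^1(U\times\mathbb R^n)$ has a locally Lipschitz gradient and $D\in C^1(\mathbb R^n)$ is convex with $D\ge D(0)=0$. Its *forces* and *rates* are
$$d_f(p)=-\partial_pW(f,p),\qquad q_f(p)=\nabla D(d_f(p)).$$

A *history* is a piecewise constant map $F:[0,t_1]\to U$ with finitely many jumps, where $t_1\le T$. The internal variables and the stress obey
$$\dot\xi(t)=q_{F(t)}(\xi(t)),\quad \xi(0)=0,\qquad S(t)=\partial_fW(F(t),\xi(t)).\tag{2.1}$$
This is the explicit form of $\nabla\widehat D(\dot\xi)+\partial_pW=0$, with $D$ the Legendre transform of the dissipation potential $\widehat D$. The transform is of class $C^1$ whenever $\widehat D$ is strictly convex and superlinear.

### 2.2 Equivalence of Models

A second model is written $(\widetilde W,\widetilde D)$. It has order $\tilde n$, internal variables $\eta$ and stress $\widetilde S$.

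**Definition 2.2.** Two models are *equivalent* if $S=\widetilde S$ almost everywhere, for every history and every pair of trajectories it generates. A model of order $n$ is *identifiable* if every equivalent model of order at most $n$ has order $n$ and satisfies $\eta=A\xi$, with one $A\in\mathrm{GL}(n,\mathbb R)$ for all histories.

## 3 Methodology

Section 3.1 describes the identity behind the proofs. Section 3.2 turns it into a condition on a single model.

### 3.1 A Linear Equation for the Change of Variables

Suppose for the moment that $\eta=\mathcal T(\xi)$. Equality of stresses makes the two energies differ by a function of the state alone. The difference of their Hessians, written in the coordinates $p$, is then an affine function $E(d)$ of the force. The linear part of $E$ encodes $\nabla^2\mathcal T$.

At fixed strain, the stress relaxes at the rate $-\partial_f[D(d_f(p))]$. This is Rice's flow-potential relation [2]. It shows that the data determine $D(d_f(p))$ up to a function of $p$. Differentiating in $p$, we find that
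$$E(d_f)\,\nabla D(d_f)\quad\text{does not depend on }f.$$
This equation is linear in the finitely many coefficients of $E$. Finitely many strains can therefore force $E=0$, and no open set of rates is needed.

### 3.2 Rich States

**Definition 3.1.** Given $D$, a set $\mathcal Y\subset\mathbb R^n$ is *rich* if $E=0$ is the only affine map from $\mathbb R^n$ to the symmetric $n\times n$ matrices for which $E(d)\nabla D(d)$ is constant on $\mathcal Y$. A state $p$ is *rich* if $\{d_f(p):f\in U\}$ is rich.

**Lemma 3.2.**

(a) A rich set $\mathcal Y$ lies in no affine hyperplane, and $\nabla D(\mathcal Y)$ spans $\mathbb R^n$.

(b) The rich states form an open set. For a compact set of rich states, there are finitely many strains whose forces form a rich set at each of these states. The states remain rich under perturbations of $(W,D)$ that are small in $C^1$ on compact sets.

(c) Let $\Omega$ be open and let $\nabla D(\Omega)$ have nonempty interior. If $0\in\overline\Omega$, or if $D$ is a quadratic polynomial on $\Omega$, then $\Omega$ is rich.

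*Proof.* See Appendix A.1.

If $D$ is strictly convex, then $\nabla D$ is an open map by invariance of domain. The condition on $\nabla D(\Omega)$ is then automatic for nonempty $\Omega$.

## 4 Results and Discussion

Sections 4.1–4.4 present (C1)–(C4) in turn.

### 4.1 Identifiability of Internal Variables

**Theorem 4.1.** Let $(W,D)$ and $(\widetilde W,\widetilde D)$ be equivalent, and let $0$ be a rich state of $(W,D)$. Then $\tilde n\ge n$.

If $\tilde n=n$, there are $A\in\mathrm{GL}(n,\mathbb R)$, $a\in\mathbb R^n$ and $k_0,\ell_0\in\mathbb R$, independent of the history, such that
$$\eta(t)=A\xi(t)$$
whenever $\xi(s)$ is rich for all $s\le t$. At such a state $p=\xi(t)$, and for all $f\in U$,
$$\widetilde W(f,Ap)=W(f,p)+a\cdot p+k_0,\qquad \widetilde D\big(A^{-\top}(d_f(p)-a)\big)=D(d_f(p))+\ell_0.\tag{4.1}$$
In particular, a model whose reached states are all rich is identifiable.

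*Proof.* See Appendix A.2.

If $d_f(0)=0$ for some $f$ and zero is the only minimizer of $\widetilde D$, then $a=0$ and $\ell_0=0$. Indeed, both rates vanish at that strain, so both forces do.

**Remark 4.2.** The proof in [1] uses $0\in Q$. Under (H2), the forces at each $p\in P$ then contain the open set $\nabla\widehat D(Q)\ni0$. Every state in $P$ is therefore rich, by Lemma 3.2(c). The energies in [1] are only $C^1$; Remark A.1 removes (H1) at that regularity too. Our proof is unchanged if histories are taken to be measurable with values in compact subsets of $U$.

**Example 4.3.** One strain component can identify any number of internal variables. Let $U\subset\mathbb R$ be any open interval and set
$$W(f,p)=\tfrac12|p-\gamma(f)|^2,\qquad \gamma(f)=(f,f^3,f^9,\dots,f^{3^{n-1}}),\qquad D(d)=\tfrac12|d|^2.$$
The exponents $0$, $3^i$ and $3^i+3^j$ with $i\le j$ are distinct. Hence no nonzero polynomial of degree at most two vanishes on $\gamma(U)-p$. If $E(d)d$ is constant on this curve, it is therefore constant on $\mathbb R^n$, and $E=0$ by Lemma 3.2(c). Every state is rich.

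The restriction $\tilde n=n$ is needed. Take $n=1$ in this example. Let $\kappa$ parametrize a parabola by arclength, with $\kappa(0)=0$. Choose a smooth $s:\mathbb R^2\to\mathbb R$ with $s(\kappa(p))=p$ and $\nabla s(\kappa(p))=\kappa'(p)$. The potentials $W(f,s(\tilde p))$ and $\frac12|\tilde d|^2$ give an equivalent model of order two with $\eta=\kappa(\xi)$.

### 4.2 Genericity and Neural-Network Energies

**Assumption 4.4.** There is a finite, possibly empty, union of hyperplanes such that each component of its complement is rich and $D$ is real analytic on it.

By Lemma 3.2(c), this holds for:

- strictly convex $D$ that are analytic away from $0$;
- slip-system laws $\sum_\alpha|a_\alpha\cdot d|^s$ with $s>1$ and spanning vectors $a_\alpha$;
- strictly convex shallow networks with squared-ReLU activation.

**Theorem 4.5.** Let $D$ satisfy Assumption 4.4. Let $W_0:U\times\mathbb R^n\to\mathbb R$, $u_i:U\to\mathbb R$ and $\sigma:\mathbb R\to\mathbb R$ have locally Lipschitz gradients, and set
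$$W(f,p)=W_0(f,p)+\sum_{i=1}^L\sigma\big(u_i(f)+w_i\cdot p+\beta_i\big).$$
For almost every $(w,\beta)\in\mathbb R^{(n+1)L}$, the following holds simultaneously for all $p\in\mathbb R^n$. If the functions $f\mapsto\sigma'(u_i(f)+w_i\cdot p+\beta_i)$ span a space of dimension at least $(n+1)^2$, then $p$ is rich.

*Proof.* See Appendix A.3.

**Corollary 4.6.** Let $D$ satisfy Assumption 4.4.

(a) For all $m$, $n$ and $U$, any energy can be made rich at every state, and hence identifiable, by adding a positive, convex, analytic function that is arbitrarily small in $C^\infty_{\rm loc}$.

(b) Let $m\ge2$, $\sigma(x)=\max(x,0)^2$ and $u_i(f)=\nu_i\cdot f$, with the $\nu_i$ pairwise linearly independent. For almost every $(w,\beta)$, a state $p$ is rich whenever $(n+1)^2$ of the hyperplanes $\{f:\nu_i\cdot f+w_i\cdot p+\beta_i=0\}$ meet $U$.

*Proof.* For (a), take $\sigma=\exp$, $L=(n+1)^2$, and $u_i(f)$ equal to $i$ times the first component of $f$. These exponentials are linearly independent on $U$. Let $\beta_i\to-\infty$ with $w$ bounded, avoiding the exceptional null set. For (b), each of the $(n+1)^2$ functions has a kink at a point of $U$ where the others are smooth. They are thus linearly independent. ∎

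With Lemma 3.2(b), part (a) shows that richness on a given compact set of states is an open and dense condition on the energy.

### 4.3 Stability

Call a model *$(r,M)$-regular* if:

- its potentials are of class $C^{r+1}$ and its trajectories exist on $[0,T]$;
- the derivatives of orders $1$ to $r+1$ of $W$ at $(f,p)$, and of $D$ at $d_f(p)$, are bounded by $M$ for all $f\in U$ and all reached states $p$.

**Theorem 4.7.** Let $U$ be bounded and convex, $r\ge3$ and $0<T'<T$. Let $(W,D)$ be an $(r,M)$-regular model whose reached states lie in a compact set of rich states. Then there are $C,\varepsilon_0>0$ with the following property.

Suppose an $(r,M)$-regular model of the same order satisfies $|S-\widetilde S|\le\varepsilon\le\varepsilon_0$ on $[0,T]$ for all histories. Then there is a matrix $A$ with $|A|+|A^{-1}|\le C$ such that
$$|\eta(t)-A\xi(t)|\le C\varepsilon^{1-2/r}$$
for all histories and all $t\le T'$.

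*Proof.* See Appendix A.4.

Here $\eta$ need not be a function of $\xi$, so (H1) may fail outright.

### 4.4 Quadratic Energies

Consider
$$W(f,p)=\tfrac12p\cdot Kp-p\cdot Bf+\tfrac12f\cdot K_0f,\tag{4.2}$$
with $K_0$ symmetric and $K$ symmetric positive definite. If $\operatorname{rank}B<n$, the forces at each state lie in a hyperplane, so no state is rich.

**Theorem 4.8.** Let $U$ be bounded, let $W$ be given by (4.2), and let $D$ be analytic with positive definite Hessian. The model is identifiable if and only if $\operatorname{rank}B=n$. If $\operatorname{rank}B<n$, identifiability fails already among smooth models with $\partial^2_{\tilde p}\widetilde W$ and $\nabla^2\widetilde D$ positive definite.

*Proof.* See Appendix A.5.

**Example 4.9.** The failure can persist for $U=\mathbb R^m$. Let $n>m$, $Bf=(0,\dots,0,f)$ and
$$W=\tfrac12|p-Bf|^2+\tfrac12|f|^2,\qquad D=\tfrac12|d|^2+\sum_{i<n}\log\cosh(d_i-d_{i+1}).$$
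The linearization at the origin is controllable and observable, and the reached states fill a neighborhood of $0$. Yet there is an equivalent model, with analytic and uniformly convex potentials, such that $\eta=\mathcal T(\xi)$ for a nonlinear analytic diffeomorphism $\mathcal T$. This is verified in Appendix A.5.

For the linear material left open in [1], unbounded strains restore uniqueness. A linear change of variables reduces a positive definite quadratic $D$ to $\frac12|d|^2$.

**Theorem 4.10.** Let $U=\mathbb R^m$, let $W$ be given by (4.2), and let $D=\frac12|d|^2$. Suppose that
$$\operatorname{rank}[B,KB,\dots,K^{n-1}B]=n.\tag{4.3}$$
Let an equivalent model of order $n$ have $C^\infty$ potentials, trajectories on all of $[0,T]$, and $\partial_{\tilde p}^2\widetilde W$ positive definite. Then $\eta=A\xi$ for one $A\in\mathrm{GL}(n,\mathbb R)$ and all histories.

*Proof.* See Appendix A.6.

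Condition (4.3) is minimality. If it fails, restricting the potentials to the range of that matrix gives an equivalent model of lower order.

## 5 Conclusion

For generic energies, the stress response determines the least number of internal variables. It also determines these variables up to a linear transform, whatever their number, and it does so stably for smooth potentials. Quadratic energies with $n>m$ are exceptions on every bounded range of strain.

Richness is sufficient for identifiability, but we do not characterize all identifiable models. Rate-independent plasticity is not covered, since its $D$ is not differentiable. The stability estimate uses the worst-case error over all histories, and we do not claim that its exponent is optimal.

## Appendix A Proofs

### A.1 Proof of Lemma 3.2

(a) Let $\zeta\ne0$. If $\zeta\cdot d=\alpha$ on $\mathcal Y$, then $E(d)=(\zeta\cdot d-\alpha)I$ violates richness. If $\zeta\cdot\nabla D=0$ on $\mathcal Y$, then $E=\zeta\zeta^\top$ does.

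(b) The maps $E$ form a finite-dimensional space, so a rich set has a finite rich subset $\{y_0,\dots,y_\nu\}$. Its richness means that the linear map
$$E\mapsto\big(E(y_i)\nabla D(y_i)-E(y_0)\nabla D(y_0)\big)_{i=1}^\nu$$
is injective. Injectivity survives small changes of the vectors $y_i$ and $\nabla D(y_i)$. The claims follow by continuity and a finite covering.

(c) Write $E(d)=E_0+E_1(d)$ with $E_1$ linear, and suppose $E(d)\nabla D(d)=c$ on $\Omega$. For $d,d'\in\Omega$ put $q=\nabla D(d)$ and $q'=\nabla D(d')$. Symmetry gives
$$q\cdot E_1(d'-d)q'=c\cdot(q-q').$$
Take $d'=d+s\zeta$, divide by $s$, and let $s\to0$. If $0\in\overline\Omega$, then $c=0$ and we get $q\cdot E_1(\zeta)q=0$. If $D$ has constant Hessian $G$ on $\Omega$, we get $q\cdot E_1(\zeta)q=-c\cdot G\zeta$.

In both cases a quadratic form in $q$ is constant on an open set, so $E_1=0$. Then $E_0q=c$ on an open set, so $E_0=0$. ∎

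### A.2 Proof of Theorem 4.1

Let $\mathcal R$ be the set of pairs $z=(p,\tilde p)=(\xi(t),\eta(t))$ reached at times $t<T$. Quantities with a tilde are evaluated at $\tilde p$. By Peano's theorem, trajectories ending at $z$ can be continued for a short time with any constant strain.

**Step 1: three identities on $\mathcal R$.** Continuing with strain $f$ gives $\partial_f\widetilde W(f,\tilde p)=\partial_fW(f,p)$. Since $U$ is connected,
$$\widetilde W(f,\tilde p)-W(f,p)\ \text{ is independent of }f.\tag{A.1}$$
Subtract the values at $f$ and $f'$, and differentiate in time along a continuation with strain $g$. This gives
$$(\tilde d_f-\tilde d_{f'})\cdot\tilde q_g=(d_f-d_{f'})\cdot q_g\qquad(f,f',g\in U).\tag{A.2}$$
The forces are locally Lipschitz in $f$. Hence the increment of $\widetilde D(\tilde d_f)-D(d_f)$ from $f$ to $f'$ is
$$\tilde q_f\cdot(\tilde d_{f'}-\tilde d_f)-q_f\cdot(d_{f'}-d_f)+o(|f'-f|),$$
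which is $o(|f'-f|)$ by (A.2). Therefore
$$\ell(z):=\widetilde D(\tilde d_f)-D(d_f)\ \text{ is independent of }f.\tag{A.3}$$

**Step 2: a linear map at each rich pair.** We factorize (A.2), in the manner of the diversity argument of [9]. Let $z\in\mathcal R$ with $p$ rich. By Lemma 3.2(a), there are strains $f_0,\dots,f_n$ and $g_1,\dots,g_n$ for which the matrices
$$\mathbf Y=[d_{f_i}-d_{f_0}]_{i=1}^n,\qquad \mathbf Q=[q_{g_j}]_{j=1}^n$$
are invertible. By (A.2), $\widetilde{\mathbf Y}^\top\widetilde{\mathbf Q}=\mathbf Y^\top\mathbf Q$ has rank $n$. Taking $z=(0,0)$ shows that $\tilde n\ge n$.

From now on $\tilde n=n$. Set $J(z)=\widetilde{\mathbf Q}\mathbf Q^{-1}=\widetilde{\mathbf Y}^{-\top}\mathbf Y^\top$. Apply (A.2) with $(f,f')=(f_i,f_0)$, and then with $g=g_j$. We obtain
$$\tilde q_f=J(z)q_f,\qquad d_f=J(z)^\top\tilde d_f+a(z)\qquad(f\in U),\tag{A.4}$$
with $a(z)$ independent of $f$. These relations determine $J(z)$ and $a(z)$ uniquely.

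**Step 3: a local change of variables.** Fix a pair of trajectories $z(t)$ on $[0,t_1]$, with $t_1<T$, along which $\xi$ is rich. Fix $t_*\in[0,t_1]$, write $z(t_*)=(p_*,\tilde p_*)$, and choose $f_i,g_j$ as above at this pair.

As in realization theory [7], we use observables as coordinates. Put $\theta_i(p)=W(f_0,p)-W(f_i,p)$ and define $\tilde\theta$ likewise. Their Jacobians $\mathbf Y^\top$ and $\widetilde{\mathbf Y}^\top$ are invertible. Thus $\mathcal T=\tilde\theta^{-1}\circ\theta$ is a diffeomorphism between neighborhoods $\mathcal N\ni p_*$ and $\widetilde{\mathcal N}\ni\tilde p_*$. Its Jacobian $\widetilde{\mathbf Y}^{-\top}\mathbf Y^\top$ is locally Lipschitz. We may assume that all states of $\mathcal N$ are rich.

Put $k(p)=\widetilde W(f_0,\mathcal Tp)-W(f_0,p)$. By (A.1) and (A.4), each $z\in\mathcal R\cap(\mathcal N\times\widetilde{\mathcal N})$ satisfies
$$\tilde p=\mathcal T(p),\qquad J(z)=\nabla\mathcal T(p),\qquad a(z)=\nabla k(p).$$

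**Step 4: reached states are dense in a cone.** Let $x_j$ be the coordinates of $x\in\mathbb R^n$ in the basis $v_j=q_{g_j}(p_*)$, and let $\|x\|=\sum_j|x_j|$. Shrink $\mathcal N$ so that $\|q_{g_j}-v_j\|\le1/(4n)$ on it. Define the open convex sets
$$\mathcal C=\Big\{x:\ \|x\|<\rho,\ \ x_j>\frac{\|x\|}{2n}\ \text{ for all }j\Big\},\qquad O_t=\xi(t)+\mathcal C.$$
Take $\rho$ small and $t$ close to $t_*$. Then $O_t\subset\mathcal N$. Moreover, continuations of $z(t)$ by the strains $g_j$, of duration at most $2\rho$, exist, end before $T$, and stay in $\mathcal N\times\widetilde{\mathcal N}$.

Fix a target in $O_t$, and let $x\in\mathcal C$ be the displacement still needed to reach it. Apply each $g_j$ in turn for the time $x_j-\|x\|/(2n)$. This takes time $\|x\|/2$. The displacement produced differs by at most $\|x\|/(8n)$ from that produced by the constant rates $v_j$. The new remainder $x'$ therefore satisfies
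$$x'_j\ge\frac{3\|x\|}{8n},\qquad\|x'\|\le\frac58\|x\|,$$
so $x'\in\mathcal C$. Iterating, we approach the target in total time at most $4\rho/3$.

Thus $(p,\mathcal Tp)\in\mathcal R$ for a dense set of $p\in O_t$. Write $J=\nabla\mathcal T$ and evaluate tilde quantities at $\mathcal Tp$. By continuity, on all of $O_t$ and for all $f\in U$,
$$d_f=J^\top\tilde d_f+\nabla k,\qquad\tilde q_f=Jq_f,\qquad\widetilde D(\tilde d_f)-D(d_f)=\ell.\tag{A.5}$$
Here $\ell$ denotes the locally Lipschitz function $\widetilde D(\tilde d_{f_0})-D(d_{f_0})$ on $\mathcal N$.

**Step 5: $\mathcal T$ is affine on $O_t$.** Fix a countable dense set of strains. By Rademacher's theorem, at almost every $p\in O_t$ the maps $J$, $\nabla k$, $\ell$ and $d_f$ are differentiable, and $\tilde d_f$ is differentiable at $\mathcal Tp$, for all these strains. The resulting second derivatives are symmetric.

Put $K_f=\partial_p^2W$ and $\widetilde K_f=\partial_{\tilde p}^2\widetilde W$. Differentiating the first identity in (A.5) gives
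$$J^\top\widetilde K_fJ-K_f=E_p(d_f),\qquad E_p(d):=\nabla^2k+\sum_l\big[J^{-\top}(d-\nabla k)\big]_l\,\nabla^2\mathcal T_l.\tag{A.6}$$
Differentiating the third gives $\nabla\ell=-J^\top\widetilde K_f\tilde q_f+K_fq_f$. By the second, this reads
$$E_p(d_f)\,q_f=-\nabla\ell(p).\tag{A.7}$$
By continuity, (A.7) holds for all $f\in U$.

The map $E_p$ is affine with symmetric values, and $p$ is rich. Hence $E_p=0$. It follows that $\nabla^2\mathcal T$, $\nabla^2k$ and $\nabla\ell$ vanish almost everywhere in $O_t$. The locally Lipschitz functions $J$, $\nabla k$ and $\ell$ are therefore constant on $O_t$.

**Step 6: conclusion.** Since $\xi(t)\in\overline{O_t}$, these constants equal $J(z(t))$, $a(z(t))$ and $\ell(z(t))$. For $t$ near $t_*$, the sets $O_t$ and $O_{t_*}$ intersect. So the three quantities are locally constant in $t$. They thus equal their values $A$, $a$ and $\ell_0$ at $z=(0,0)$, which do not depend on the history.

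By (A.4), $\dot\eta=A\dot\xi$, so $\eta=A\xi$. Also by (A.4),
$$\frac{d}{dt}\big[\widetilde W(f,\eta)-W(f,\xi)\big]=a\cdot\dot\xi.$$
With (A.1), this gives the first identity in (4.1). The second follows from (A.3) and (A.4). The case $t=T$ follows by continuity. ∎

**Remark A.1.** Suppose that the energies are only $C^1$, that both dissipation potentials $\widehat D,\widehat D_1$ are $C^1$, strictly convex and superlinear, and that (H2) holds with $0\in P$ and $0\in Q$. Then $\eta=A\xi$ still holds as long as $\xi$ stays in $P$.

Indeed, (A.1), (A.2) and Steps 2–4 give the first two identities of (A.5), with $\mathcal T$ and $k$ of class $C^1$. Thus $\nabla\widehat D(q)=J^\top\nabla\widehat D_1(Jq)+\nabla k$ for $q\in Q$. As in [1], setting $q=0$ and integrating gives $\widehat D_1(Jq)=\widehat D(q)$ on a fixed ball about $0$.

For small $\alpha>0$, every $J(p)$ therefore maps $\{\widehat D\le\alpha\}$ onto $\{\widehat D_1\le\alpha\}$. The normalized second-moment matrices of these bodies satisfy $J\Sigma J^\top=\Sigma_1$. So $\mathcal T$ is a $C^1$ local isometry between two Euclidean metrics, and is affine on $O_t$. Step 6 now gives $\eta=A\xi$.

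### A.3 Proof of Theorem 4.5

Put $N=(n+1)^2$. We count dimensions, in the spirit of [10].

**Step 1: sets of $N$ forces that are not rich.** Suppose that $E\ne0$ and $E(y_j)\nabla D(y_j)=c$ for $j=1,\dots,N$. On each of the finitely many components in Assumption 4.4, $E\nabla D-c$ is not identically zero. Choose $\zeta$, outside finitely many proper subspaces, so that $\zeta\cdot(E\nabla D-c)$ vanishes identically on no component. After scaling, this function has the form
$$h_\omega(d)=(Hd+b)\cdot\nabla D(d)+c_0,$$
with $\omega=(H,b,c_0)$ in the unit sphere of dimension $n^2+n$. It vanishes at each $y_j$.

For each $j$, either $y_j$ lies on one of the exceptional hyperplanes or, by analyticity, some derivative $\partial^\alpha h_\omega$ vanishes at $y_j$ with nonzero gradient. Either alternative is one equation that is regular in $y_j$ and involves no other $y_i$. Hence $(\omega,y_1,\dots,y_N)$ lies on one of countably many fixed $C^1$ manifolds $\mathcal M$, each of dimension $n^2+n+nN-N$.

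**Step 2: the exceptional weights.** Suppose that the conclusion fails for $(w,\beta)$ at the state $p$. Put $\gamma_i=w_i\cdot p+\beta_i$. There are a set $I$ of $N$ indices and rational strains $f_1,\dots,f_N\in U$ for which the matrix $[\sigma'(u_i(f_j)+\gamma_i)]_{i\in I,\,j\le N}$ is invertible. The forces
$$y_j=-\partial_pW_0(f_j,p)-\sum_{i=1}^L\sigma'(u_i(f_j)+\gamma_i)\,w_i$$
do not form a rich set. So $(\omega,y)\in\mathcal M$ for some $\omega$ and some $\mathcal M$.

Solve these linear equations for $(w_i)_{i\in I}$, and recover $\beta_i=\gamma_i-w_i\cdot p$. This expresses $(w,\beta)$ as a locally Lipschitz function of $p$, $\gamma$, $(w_i)_{i\notin I}$ and $(\omega,y)\in\mathcal M$. These variables range over a manifold of dimension
$$n+L+n(L-N)+(n^2+n+nN-N)=(n+1)L-1.$$
The image is a null set in $\mathbb R^{(n+1)L}$. There are only countably many choices of $I$, $(f_j)$ and $\mathcal M$. ∎

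### A.4 Proof of Theorem 4.7

Let $\varepsilon\le1$ and $\delta=\varepsilon^{1-2/r}$. All estimates below are uniform in the strains and in the pairs $z=(p,\tilde p)$ reached by time $T'$. The constants depend on the second model only through $r$ and $M$.

Consider the vector fields $Z_g=q_g\cdot\partial_p+\tilde q_g\cdot\partial_{\tilde p}$. Call a function $u(z)$ *negligible* if $u=O(\delta)$ and $Z_hu=O(\delta)$ for all $h\in U$. Multiplication by a function with bounded value and gradient preserves this property.

**Step 1: approximate forms of (A.2) and (A.3).** Let $\Delta_f=\partial_f\widetilde W(f,\tilde p)-\partial_fW(f,p)$. Continue from $z$ with strain $h$ for time $s_1$, and then with strain $g$ for time $s_2$. Let $u(s_1,s_2)$ be the resulting value of $\Delta_f$.

On the square $[0,(T-T')/3]^2$ we have $|u|\le\varepsilon$. The variational equations and Grönwall's inequality bound $u$ in $C^r$. The interpolation inequality [11]
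$$\|\nabla^ju\|_\infty\le C\big(\|u\|_\infty^{1-j/r}\|\nabla^ru\|_\infty^{j/r}+\|u\|_\infty\big),\qquad j=1,2,$$
shows that $Z_g\Delta_f$ is negligible.

Put $\lambda_f=\widetilde D(\tilde d_f)-D(d_f)$. Then $\partial_f\lambda_f=-(Z_g\Delta_f)|_{g=f}$. Integrating in $f$ along segments of $U$, we find that
$$(d_f-d_{f'})\cdot q_g-(\tilde d_f-\tilde d_{f'})\cdot\tilde q_g\quad\text{and}\quad\lambda_f-\lambda_{f'}\quad\text{are negligible.}\tag{A.8}$$

**Step 2: an approximate form of (A.4).** Choose strains $f_0,\dots,f_\nu$ as in Lemma 3.2(b). Near the compact set of states, the matrices $\mathbf Q=[q_{f_i}]$ and $\mathbf Y=[d_{f_i}-d_{f_0}]$ have right inverses $\mathbf Q^+$ and $\mathbf Y^+$ that are bounded in $C^1$. With $e_j$ the standard basis, define
$$J=\widetilde{\mathbf Q}\mathbf Q^+,\qquad X_j=\sum_i\mathbf Q^+_{ij}Z_{f_i}=e_j\cdot\partial_p+(Je_j)\cdot\partial_{\tilde p}.$$
The matrix $J$ and its gradient are bounded. Taking the same linear combinations in (A.8) shows that
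$$\rho_f:=d_f-J^\top\tilde d_f-a,\qquad\text{where }a:=d_{f_0}-J^\top\tilde d_{f_0},$$
is negligible. In particular $J^\top\widetilde{\mathbf Y}\mathbf Y^+=I+O(\delta)$. For small $\varepsilon_0$, both $J$ and $\widetilde{\mathbf Y}\mathbf Y^+$ therefore have bounded inverses.

Put $\mu_g=\tilde q_g-Jq_g$. By (A.8) and the bound on $\rho_f$, we have $\widetilde{\mathbf Y}^\top\mu_g=O(\delta)$. Hence $\mu_g=O(\delta)$.

**Step 3: $J$ is almost constant.** At the pair $z$, define an affine matrix-valued map by
$$E(d)e_j=(X_jJ)^\top J^{-\top}(d-a)+X_ja.$$
We have $X_jd_f=-K_fe_j$ and $X_j\tilde d_f=-\widetilde K_fJe_j$. So $X_j\rho_f=O(\delta)$ gives
$$E(d_f)=J^\top\widetilde K_fJ-K_f+O(\delta).$$
The antisymmetric part of $E$ is thus $O(\delta)$ at every $d_{f_i}$. Since $\mathbf Y^+$ is bounded, its coefficients are $O(\delta)$.

Next, since $\mu_f=O(\delta)$,
$$X_j\lambda_f=-e_j\cdot(J^\top\widetilde K_fJ-K_f)q_f+O(\delta).$$
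By (A.8), the symmetric part $E^s$ of $E$ satisfies
$$E^s(d_{f_i})q_{f_i}-E^s(d_{f_0})q_{f_0}=O(\delta)\qquad(i=1,\dots,\nu).$$
The left side is an injective linear function of $E^s$, uniformly on the compact set. Hence all coefficients of $E$ are $O(\delta)$, and so $X_jJ=O(\delta)$.

Finally, $Z_g=\sum_j(q_g)_jX_j+\mu_g\cdot\partial_{\tilde p}$, so $Z_gJ=O(\delta)$. Along every pair of trajectories we therefore have $J=A+O(\delta)$, with $A=J(0,0)$. Thus
$$\dot\eta=J\dot\xi+\mu_{F(t)}=A\dot\xi+O(\delta).$$
Integration completes the proof. ∎

### A.5 Proof of Theorem 4.8 and Example 4.9

If $\operatorname{rank}B=n$, the forces $Bf-Kp$ at any state fill an open set. By analyticity, a map $E\nabla D$ that is constant there is constant on $\mathbb R^n$. Every state is then rich by Lemma 3.2(c), and Theorem 4.1 applies.

Now let $\operatorname{rank}B<n$. After a linear change of variables, $K=I$ and $B^\top e_1=0$. Writing $p=(p_1,p')$, we have
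$$W=\tfrac12p_1^2+W_1(f,p').$$
Thus $p_1$ acts like a scalar hardening variable, and we use the familiar freedom to reparametrize it.

**The construction.** Let $\psi:\mathbb R\to\mathbb R$ be smooth and odd with $\frac12\le\psi'\le2$, and let $\phi=\psi^{-1}$. Define $\tau$ and $v$ by
$$\tau'=1/\phi',\qquad v'\circ\tau=\phi,\qquad\tau(0)=v(0)=0.$$
Then $v''\circ\tau=(\phi')^2\ge\frac14$. Set
$$\widetilde W(f,\tilde p)=v(\tilde p_1)+W_1(f,\tilde p'),\qquad\widetilde D(\tilde d)=D(\psi(\tilde d_1),\tilde d').$$
Let $\xi$ solve (2.1), so that $d_1=-\xi_1$, and put $\eta=(\tau(\xi_1),\xi')$. Since $\phi$ is odd, $\tilde d=(\phi(d_1),d')$. Therefore
$$\nabla\widetilde D(\tilde d)=\big(\dot\xi_1/\phi'(\xi_1),\,\dot\xi'\big)=\dot\eta.$$
So $\eta$ is the trajectory of the new potentials. Both stresses equal $\partial_fW_1(F,\xi')$.

**Convexity for bounded $U$.** With $d=BF-\xi$, convexity of $D$ gives
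$$\frac{d}{dt}\tfrac12|\xi|^2=(BF-d)\cdot\nabla D(d)\le D(BF).$$
So all forces $\tilde d$ that occur lie in a fixed ball about $0$. Let $\chi$ be a smooth cutoff equal to one near this ball, and replace $\widetilde D$ by $D+\chi(\widetilde D-D)$. The trajectories do not change. If $\psi-\mathrm{id}$ is small in $C^2$, the new potential has positive definite Hessian, and it attains its minimum value zero at $0$.

**Failure of identifiability.** If $\xi_1\equiv0$ for all histories, then $(W_1,D(0,\cdot))$ is an equivalent model of order $n-1$.

Otherwise the values of $\xi_1$ fill an interval. On it, the admissible functions $\tau$ span an infinite-dimensional space. Those for which $\tau(\xi_1)$ is a fixed linear function of $\xi$ lie in a space of dimension at most $n$. Hence, for some admissible $\tau$, $\eta$ is not linear in $\xi$. This proves Theorem 4.8.

**Example 4.9.** Use the construction with $\psi(s)=s+\epsilon s^3e^{-s^2}$ and no cutoff. Since $\nabla^2D\ge I$ and $|\partial_1D|\le|d_1|+1$,
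$$\nabla^2\widetilde D\ge\big(\min(1,\psi'^2)-|\psi''|(|\psi|+1)\big)I\ge\tfrac12I$$
for small $\epsilon>0$. Both new potentials are analytic and uniformly convex, and $\tau$ is analytic and nonlinear.

The linearization is $\dot\xi=-G(\xi-BF)$, $S=2F-B^\top\xi$. Here $G=\nabla^2D(0)$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. Thus $e_n\in\operatorname{ran}B$ is cyclic for $G$, and the linearization is controllable and observable. By the inverse function theorem, the reached states fill a neighborhood of $0$. ∎

### A.6 Proof of Theorem 4.10

**Step 1: a global change of variables.** Continue from $(p,\tilde p)\in\mathcal R$ with zero strain, and differentiate the stress $j$ times. This expresses $B^\top K^jp$ as a smooth function of $\tilde p$. By (4.3), there is a smooth map $\Pi:\mathbb R^n\to\mathbb R^n$ with $p=\Pi(\tilde p)$ on $\mathcal R$.

Fix $t\in(0,T)$. By (4.3) and the density of step functions, the linear map $F\mapsto\xi(t;F)$ is onto. Let $p\mapsto F_p$ be a linear right inverse. The identity
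$$\Pi\big(\eta(t;F+F_p)\big)=\xi(t;F)+p$$
shows that $\nabla\Pi$ is invertible at every $\eta(t;F)$. Hence $\eta(t)$ is constant along any segment of histories on which $\xi(t)$ is constant. So $\eta(t)=\mathcal T_t(\xi(t))$, where $\mathcal T_t(p)=\eta(t;F_p)$ is smooth with invertible Jacobian $J$.

For $F=0$ we have $\Pi(\eta)\equiv0$, hence $\dot\eta=0$ and $\eta\equiv0$. Delaying a history then shows that $\mathcal T=\mathcal T_t$ does not depend on $t$, and $\mathcal T(0)=0$. Thus $\mathcal R$ is the graph of $\mathcal T$ over all of $\mathbb R^n$.

Identities (A.1) and (A.3) did not use richness. Together with $\dot\eta=J\dot\xi$, they give (A.5)–(A.7) on all of $\mathbb R^n$.

**Step 2: convexity along the Krylov spaces.** Let $\Gamma_p(d)=J^{-1}\sum_id_i\,\partial_iJ$. For $d=Bf-Kp$ we have
$$K+E_p(d)>0,\qquad\big(K-\Gamma_p(d)\big)\big(K+E_p(d)\big)^{-1}\ge0,\qquad E_p(d)\,d=-\nabla\ell(p).\tag{A.9}$$
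The first and third statements are (A.6) and (A.7). For the second, differentiate $\tilde q_f=Jd_f$ in $p$. This shows that the matrix in question is $J^{-1}\nabla^2\widetilde D\,J^{-\top}$, which is symmetric and positive semidefinite.

Let $V$ be the subspace of vectors $v$ for which $\partial_vJ$, $\partial_v\nabla k$ and $\partial_v\ell$ vanish identically. Let $V'=\operatorname{ran}B+KV$. The quantities $E_p$, $\Gamma_p$ and $\nabla\ell$ do not change when $p$ is translated along $V$. So (A.9) holds for all $d$ in the affine space $-Kp+V'$.

An affine symmetric matrix function that is positive semidefinite on a whole affine space is constant there. The first statement of (A.9) therefore makes $E_p$ constant on $-Kp+V'$. The second then gives $\Gamma_p(v)=0$, that is, $\partial_vJ=0$, for $v\in V'$. The third gives $E_p(d)v=0$. Consequently
$$\nabla^2k\,v=E_p(d)v=0,\qquad\partial_v\ell=-d\cdot E_p(d)v=0.$$

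Hence $V'\subset V$. So $V$ contains the range of $B$ and is invariant under $K$. By (4.3), $V=\mathbb R^n$. Thus $J$ is constant and $\mathcal T$ is linear. ∎
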